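# On the optimal recombination of the best samples in a symmetric basin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Is averaging the best way to recombine the best samples? We study this question for one batch of $\lambda$ uniform samples in a ball of $\mathbb R^d$. The objective is continuous and has a *symmetric basin*: its low sublevel sets lie inside the ball, are convex and symmetric about the optimum, and contain no plateau. It may be nonsmooth, and multimodal outside the basin. The regret is the expected squared distance to the optimum.

For fixed $d\ge2$, we give a parameter-free rank-based rule with regret $O(\lambda^{-(d+5)/(d+1)})$ on each such objective. Averaging only reaches order $\lambda^{-1}$, even on the sphere function. For $d\ge3$, our exponent is minimax optimal over basins of given mass and growth, even among rules that see the function values.

In high dimension the answer is reversed. Suppose that the basin has mass $(1-\epsilon)^d$ and receives on average $n$ samples, with $n\to\infty$ and $\log n=o(d)$. Then averaging is minimax up to a factor $1+o(1)$, for the regret divided by the mean squared radius of the basin.

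## 1 Introduction

Evolution strategies usually recombine their best samples by averaging them, and the theory of recombination mostly concerns the number of parents and their weights [1]. For a single uniform batch, Meunier, Chevaleyre, Rapin, Royer and Teytaud [11] proved that averaging lowers the regret on the sphere function from $\lambda^{-2/d}$ to $\lambda^{-1}$. Their selection rate is any constant below $(1-\epsilon)^d$, where $\epsilon$ is the relative distance of the optimum from the center. They asked for a theory covering convex objectives, for an analysis of a convex hull test in the multimodal case, and for a way to dispense with $\epsilon$. The rate $\lambda^{-4/(d+2)}$ was later proved, without symmetry, for $C^3$ objectives with a unique nondegenerate optimum [12]. Weights based on function values are studied in [4].

These works analyze averages. Here we compare averaging with all possible rules, on objectives that are symmetric and quasi-convex near the optimum. Quasi-convexity alone cannot improve on $\lambda^{-2/d}$, because the optimum can be moved inside a ball that contains no sample. With symmetry, we find the minimax exponent in every fixed dimension $d\ge3$. We also show that the rule of [11] is asymptotically minimax, constant included, in high dimension when subexponentially many samples fall in the basin.

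The closest statistical result is that of Baldin and Reiß [2]. They estimate the volume of one convex body from $n$ random points with squared error $n^{-(d+3)/(d+1)}$. A ranking gives access to a whole nested family of bodies, and our rate is smaller by a further factor $n^{-2/(d+1)}$, the classical scale of random polytopes [3]. Estimating a center of symmetry when the shape is unknown is a classical problem [14]. Convex ranking structures are used for sequential optimization in [10].

## 2 Theory

### 2.1 Outline

Section 2.3 defines the new rule and bounds its regret when the mass of the basin is known. Section 2.4 proves the matching lower bound. Section 2.5 chooses the number of parents from the data. Section 2.6 treats high dimension.

### 2.2 Notations

Let $d\ge2$ and let $D=\mathcal B(0,1)$ be the closed Euclidean unit ball. The *mass* of a set is its volume divided by that of $D$. The samples $X_1,\dots,X_\lambda$ are independent and uniform in $D$. They are sorted so that $f(X_{(1)})\le\dots\le f(X_{(\lambda)})$, and $\bar X_{(\mu)}$ is the average of the first $\mu$.

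A continuous $f:D\to\mathbb R$ has a *symmetric basin* of mass $p\in(0,1)$ centered at $y$ if there is a level $t_p$ such that:

- the basin $\{f\le t_p\}$ has mass $p$ and lies in the interior of $D$;
- for $\min f\le t\le t_p$, the set $\{f\le t\}$ is convex and symmetric about $y$, and $\{f=t\}$ has mass zero.

We denote this class by $\mathcal F(p)$. The center $y$ is determined by $f$ and is a global minimizer. We write $n=p\lambda$.

For $0<v\le p$, let $y+K_v$ be the sublevel set of mass $v$. By continuity, $K_v\subset\operatorname{int}K_{v'}$ for $v<v'$. To state uniform bounds we quantify this growth:
$$\mathcal F(p,\gamma)=\{f\in\mathcal F(p):(1+\gamma)K_{p/4}\subset K_{p/3}\}.$$
Every $f\in\mathcal F(p)$ belongs to $\mathcal F(p,\gamma)$ for some $\gamma>0$. For the sphere function, or any norm of $x-y$, one can take $\gamma=\gamma_d:=(4/3)^{1/d}-1$.

The convex set $\bigcup_{v'<v}K_{v'}$ has the same volume as $K_v$, hence the same interior. Therefore:

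(★) Interior points of $y+K_v$ have a value strictly below the level of $y+K_v$.

A *rule* $\hat y$ is a measurable function of the samples and their values. It is *rank-based* if it uses the values only through comparisons. Its regret is $\operatorname{Reg}(\hat y,f)=\mathbb E\|\hat y-y\|^2$, which is the simple regret of [11] on the sphere function. Projecting onto $D$, or averaging out any internal randomness, does not increase the regret. We therefore consider deterministic rules with values in $D$.

### 2.3 When the mass of the basin is known

Let $H_i$ be the convex hull of $X_{(1)},\dots,X_{(i)}$. For $i\ge d+2$, the polytope
$$P_i=\tfrac12(H_{i-1}-H_{i-1})$$
is almost surely the unit ball of a norm $\|\cdot\|_i$. It estimates the shape of the level set through $X_{(i)}$ without using its center. We look for a center $z$ that places each $X_{(i)}$ close to $z+P_i$.

Given $\mu\ge4(d+1)$, put $\tau=\mu^{-2/(d+1)}$. Let $\psi$ be the $C^1$ function that vanishes on $(-\infty,1-\tau]$, satisfies $\psi''=1$ on $(1-\tau,1+2\tau)$, and is affine afterwards. This one-sided Huber loss [9] is convex, and $0\le\psi'\le3\tau$. Our rule solves the convex problem
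$$\hat y_\mu\in\arg\min_{z\in D}L(z),\qquad L(z)=\sum_{\mu/4<i\le\mu}\psi\big(\|X_{(i)}-z\|_i\big).$$
For $\mu<4(d+1)$ we set $\hat y_\mu=X_{(1)}$.

**Theorem 1.** *Let $d\ge2$ and $\gamma>0$. There is $C=C(d,\gamma)$ such that, for all $p$, all $\lambda$ and all $f\in\mathcal F(p,\gamma)$, the choice $\mu=\lfloor p\lambda/2\rfloor$ gives*
$$\operatorname{Reg}(\hat y_\mu,f)\le C\,(p\lambda)^{-(d+5)/(d+1)}.$$

In this section, $c$ and $C$ are positive constants depending only on $d$ and $\gamma$. The regret is at most $4$, so we may assume that $n$ is large.

The construction is affine equivariant. By John's theorem, we may choose coordinates in which $y=0$ and
$$\mathcal B(0,1)\subset K_p\subset\mathcal B(0,\sqrt d).$$
Originally $K_p$ lay in the unit ball, so returning to the original coordinates does not increase distances. The symmetric convex body $K_{p/10}$ has a tenth of the volume of $K_p$. It therefore contains $\mathcal B(0,2a)$ for some $a=a(d)>0$.

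The first lemma will remove all bias.

**Lemma 2.** *Condition on all the values $f(X_j)$ and, for the samples in the basin, on the unordered pairs $\{X_j,2y-X_j\}$. Then the samples in the basin are independent, and each is uniform on its pair.*

*Proof.* The reflection about $y$ preserves the basin, the uniform measure on it, and the restriction of $f$ to it. ∎

The second lemma replaces smoothness. It shows that, at many points, the level set through the point is nearly flat at scale $\sqrt\tau$. For a unit vector $e$, write $x=w+se$ with $w\perp e$, and put
$$A_e=\{x\in K_{p/3}\setminus K_{p/4}:\ \|w\|\le a/4,\ s>0\}.$$

**Lemma 3.** *There is a set $A'_e\subset A_e$ of volume at least $c$ with the following property. For each $x\in A'_e$ there are vectors $b_1,\dots,b_d$ with*
$$\|b_j\|\le C\sqrt\tau,\qquad|\det(b_1,\dots,b_d)|\ge c/\mu,$$
*such that $f<f(x)$ on the cross-polytope $x-a\tau e+\operatorname{conv}\{\pm b_1,\dots,\pm b_d\}$.*

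*Proof.* For $v\in[p/4,p/3]$, let $u_v(w)=\max\{s:w+se\in K_v\}$. On $\|w\|\le2a$ this function is concave, with values in $[0,\sqrt d]$. On $\|w\|\le a$ it is therefore $C$-Lipschitz, and it exceeds $a$.

The growth condition gives $K_{p/4}+\mathcal B(0,2a\gamma)\subset K_{p/3}$. Hence $u_{p/3}-u_{p/4}\ge2a\gamma$ and $\operatorname{vol}(A_e)\ge c$.

For $x\in A_e$, let $v(x)$ be the mass of $\{f\le f(x)\}$. By (★), $s=u_{v(x)}(w)$. The same argument applies whenever $\|w\|\le a$. It shows that the nondecreasing map $v\mapsto u_v(w)$ skips no value, so this map is continuous.

Fix $h\perp e$ with $\|h\|\le a/4$, and set
$$q_v(w)=u_v(w+h)-u_v(w),\qquad\Delta_v(w)=q_v(w-h)-q_v(w).$$
Then $|q_v|\le C\|h\|$, and $\Delta_v\ge0$ by concavity. Let $\chi(w)\in[0,1]$ be $C$-Lipschitz, equal to $1$ for $\|w\|\le a/4$ and to $0$ for $\|w\|\ge a/2$. Using Stieltjes integrals in $v$ and a translation in $w$, we get
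$$
\begin{aligned}
\int_{A_e}\Delta_{v(x)}(w)\,dx
&\le\int\chi(w)\int\big(q_v(w-h)-q_v(w)\big)\,d_vu_v(w)\,dw\\
&=\int\chi(w)\int q_v(w)\,d_vq_v(w)\,dw\\
&\quad+\int\big(\chi(w+h)-\chi(w)\big)\int q_v(w)\,d_vu_v(w+h)\,dw\\
&\le C\|h\|^2 .
\end{aligned}
$$
For the last step, $\int q_v\,d_vq_v$ is the increment of $q_v^2/2$, and $v\mapsto u_v(w+h)$ has variation at most $\sqrt d$.

Apply this to $h_j=\kappa\sqrt\tau\,e_j$, where $e_1,\dots,e_{d-1}$ is an orthonormal basis of $e^\perp$. For a small constant $\kappa$, Markov's inequality shows that all $d-1$ second differences are at most $a\tau$ on at least half of $A_e$. Call this set $A'_e$.

For $x\in A'_e$ and $v=v(x)$, define
$$m_j=\tfrac12\big(u_v(w+h_j)-u_v(w-h_j)\big),\qquad b_j=h_j+m_je\quad(j<d),\qquad b_d=\tfrac12a\tau e.$$
Then $u_v(w\pm h_j)\ge s\pm m_j-a\tau/2$. For small $\tau$, every vertex of the cross-polytope has positive height and lies strictly below the graph of $u_v$. The cross-polytope is thus interior to $K_v$, and (★) applies. Finally, the determinant has absolute value $\frac12a\kappa^{d-1}\tau^{(d+1)/2}=c/\mu$. ∎

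Let $R_i=\|X_{(i)}\|_i$, and let $g_i$ be the subgradient of $\|\cdot\|_i$ at $X_{(i)}$ of least Euclidean norm. Call a rank $i\in(\mu/4,\mu]$ *tight* if $R_i\le1+\tau$.

**Lemma 4.** *There is $c_1>0$ such that, with probability at least $1-Ce^{-c\mu^{1/3}}$:*

1. *the basin contains at least $\mu$ samples;*
2. *$P_i\supset\mathcal B(0,a)$ and $R_i\ge1$ for all $i\in(\mu/4,\mu]$;*
3. *$\sum_{i\text{ tight}}\langle g_i,z\rangle^2\ge2c_1\mu\|z\|^2$ for all $z$.*

*Proof.* Let $N_v$ be the number of samples in $K_v$. By Chernoff's bound, except with probability $Ce^{-c\mu}$,
$$N_{p/10}\le\mu/4\le N_{p/4},\qquad N_{p/3}\le\mu\le N_p.\tag{1}$$
Fix finitely many small balls in $\mathcal B(0,2a)$ such that the convex hull of any set meeting all of them contains $\mathcal B(0,a)$. Each contains a sample, except with probability $Ce^{-c\mu}$. Together with (1), this gives $P_i\supset\mathcal B(0,a)$.

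By symmetry and convexity, $P_i\subset\{f\le f(X_{(i-1)})\}$. There are almost surely no ties in the basin, so $R_i\ge1$. This proves the first two claims.

Fix $e$ and condition on which samples fall in the basin, with $N_p\ge\mu$. These samples are independent and uniform in $K_p$. Form two disjoint groups of $\lfloor\mu/2\rfloor$ of them, chosen by index.

For $x\in A'_e$, split the cross-polytope of Lemma 3 into its $2^d$ orthant simplices, and add their reflections about $0$. Each of these $2^{d+1}$ sets has volume at least $c/\mu$. Let $G$ be the set of $x\in A'_e$ for which the first group meets all of them. Assigning a separate part of the group to each simplex shows that $\mathbb P(x\in G)\ge c$. Hence $\mathbb E\operatorname{vol}(G)\ge c$.

Moving one sample changes $G$ only within distance $C\sqrt\tau$ of its old position, its new position and their reflections. So $\operatorname{vol}(G)$ changes by at most $C\tau^{d/2}$. By McDiarmid's inequality, $\operatorname{vol}(G)\ge c$ except with probability
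$$\exp\big(-c/(\mu\tau^d)\big)=\exp\big(-c\mu^{(d-1)/(d+1)}\big)\le e^{-c\mu^{1/3}}.$$
The second group then has at least $c\mu$ points in $G$, except with probability $e^{-c\mu}$.

Let $x=X_{(i)}$ be one of these points. By (1), $\mu/4<i\le\mu$. A set with one point in each orthant around a center has that center in its convex hull. Thus $H_{i-1}$ contains both $\pm(x-a\tau e)$, and $x-a\tau e\in P_i$. Since $\|a\tau e\|_i\le\tau$, the rank $i$ is tight.

Apply this to every $e$ in a fixed $a/(4\sqrt d)$-net of the unit sphere. Given a unit vector $z$, choose a nearest $e$. Each of the corresponding tight points $x=w+se$ satisfies $\|x-sz\|\le a/2$. We also have $\langle g_i,x\rangle=R_i\ge1$ and $\|g_i\|\le1/a$. Hence $\langle g_i,z\rangle\ge1/(2s)\ge1/(2\sqrt d)$, which proves the third claim. ∎

*Proof of Theorem 1.* Define
$$S=\mathbf 1_{\{N_p\ge\mu\}}\sum_{\mu/4<i\le\mu}\mathbf 1_{\{P_i\supset\mathcal B(0,a)\}}\,\psi'(R_i)\,g_i.$$
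Condition as in Lemma 2 and reveal the samples in rank order. The better samples determine $P_i$. Reflecting $X_{(i)}$ leaves $R_i$ unchanged and reverses $g_i$. So $S$ is a sum of martingale differences of norm at most $3\tau/a$. By orthogonality, and by Azuma's inequality in each coordinate,
$$\mathbb E\|S\|^2\le C\mu\tau^2,\qquad\mathbb P(\|S\|\ge c_1a\mu\tau)\le Ce^{-c\mu}.$$

Work on the event of Lemma 4, and let $\|z\|\le a\tau$. We have $\|X_{(i)}-z\|_i\ge R_i-\langle g_i,z\rangle$ and $|\langle g_i,z\rangle|\le\tau$. The loss $\psi$ is convex and nondecreasing, and it is quadratic on $[R_i-\tau,R_i+\tau]$ when $i$ is tight. Therefore
$$L(z)-L(0)\ge-\langle S,z\rangle+\tfrac12\sum_{i\text{ tight}}\langle g_i,z\rangle^2\ge-\|S\|\,\|z\|+c_1\mu\|z\|^2.$$

If $\|S\|<c_1a\mu\tau$, then $L>L(0)$ on the sphere $\|z\|=a\tau$, and outside it by convexity. Since $L(\hat y_\mu)\le L(0)$, we obtain $\|\hat y_\mu\|\le\|S\|/(c_1\mu)$. On the excluded events, the squared error in the original coordinates is at most $4$. Thus
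$$\operatorname{Reg}(\hat y_\mu,f)\le C\tau^2/\mu+Ce^{-c\mu^{1/3}}\le C\mu^{-(d+5)/(d+1)}.\qquad∎$$

### 2.4 Optimality when the dimension is fixed

**Theorem 5.** *Let $d\ge3$, $0<p<1$ and $0<\gamma<\gamma_d$. There is $c>0$ such that, for all large $\lambda$, every rule satisfies*
$$\sup_{f\in\mathcal F(p,\gamma)}\operatorname{Reg}(\hat y,f)\ge c\,\lambda^{-(d+5)/(d+1)}.$$

We first reduce to rank-based rules. The principle that comparisons suffice against arbitrary increasing transformations is due to Gelly, Ruette and Teytaud [6]. We prove the version needed here.

**Lemma 6.** *Let $f\in\mathcal F(p,\gamma)$ be random and independent of the samples. Assume that its values lie in a fixed interval $[0,V]$ and that all its level sets have mass zero. If every rank-based rule has average regret at least $r_0$ on $f$, then every rule has worst-case regret at least $r_0$ on $\mathcal F(p,\gamma)$.*

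*Proof.* Fix a rule $\hat y$. For a set $T$ of $\lambda$ positive even integers, define a rank-based rule $A_T$ as follows. Assign the elements of $T$ to the samples in rank order, add independent uniform variables on $(0,1)$, apply $\hat y$, and average over the added variables.

The rules $A_T$ lie in a weakly compact metrizable subset of $L^2$. Ramsey's theorem and a diagonal extraction give an infinite set $\mathcal T$ and a rank-based rule $A$ such that $A_T\to A$ weakly when $T\subset\mathcal T$ and $\min T\to\infty$.

Fix $\zeta>0$. Choose disjoint closed intervals $I_1<\dots<I_m$ in $[0,V]$ such that, on an event $E$ of probability at least $1-\zeta$, the $\lambda$ values fall in distinct intervals of this family. Take $n_1<\dots<n_m$ in $\mathcal T$, independent uniform variables $U_l$ on $(0,1)$, and $0<\kappa<1/V$. Let $g$ be an increasing homeomorphism with $g(t)=n_l+U_l+\kappa t$ on $I_l$. Then $g\circ f\in\mathcal F(p,\gamma)$.

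On $E$, deleting the terms $\kappa t$ changes the conditional law of the observed values by at most $\lambda\kappa V$ in total variation. Let $\kappa\to0$ and apply Jensen's inequality. The worst-case regret of $\hat y$ is then at least $\mathbb E[\mathbf 1_E\|A_{T^*}-y\|^2]$, where $T^*=\{n_l:I_l\text{ contains a value}\}$.

Now let $n_1\to\infty$ within $\mathcal T$. There are finitely many possible sets of occupied intervals, so $\mathbf 1_EA_{T^*}\to\mathbf 1_EA$ weakly. By weak lower semicontinuity of the norm, the worst-case regret is at least $r_0-4\zeta$. ∎

We now build a random objective by peeling the ball with about $\lambda$ slightly tilted slabs. In the rest of this section, constants depend only on $d$, and $\tau=\lambda^{-2/(d+1)}$. The center satisfies $\|y\|\le\tau/2$.

A *cut* is a pair $(r,e)$, where $r\in\tau\mathbb Z\cap[32\tau,2]$ and $e$ belongs to a $\sqrt\tau$-net of the unit sphere of size at most $C\tau^{-(d-1)/2}$. Number the cuts $j=1,\dots,J$ by nondecreasing radius $r$. Then $J\le C\lambda$.

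Each cut has local coordinates $(s,w)$ and a box:
$$x=(r+\tau s)e+\sqrt\tau\,w\quad(w\perp e),\qquad Z_j=\{|s|\le15,\ \|w\|\le15\}.$$
Independently for each cut, draw:

- a slope $\alpha_j\in e^\perp$ with density $\pi(\alpha)\propto(1-\|\alpha\|^2)_+^2$;
- four independent *markers*, uniform in $\{|s|\le1,\ \|w\|\le1\}$, the first of which is called $z_j$.

Put $u_j=e+\sqrt\tau\,\alpha_j$ and $\theta_j=\langle u_j,z_j-y\rangle$. Then
$$\langle u_j,x\rangle=r+\tau(s+\langle\alpha_j,w\rangle),\qquad|\langle u_j,y\rangle|\le\tau,\qquad|\theta_j-r|\le3\tau.\tag{2}$$
We say that cut $j$ *removes* $x$ if $|\langle u_j,x-y\rangle|>\theta_j$.

Let $\varphi_j$ vanish on $[0,\theta_j]$, rise linearly to $j$ on $[\theta_j,\theta_j+\lambda^{-3}]$, and continue with slope $1/3$. The objective is
$$f(x)=\max\Big\{\tfrac13\|x-y\|,\ \max_j\varphi_j\big(|\langle u_j,x-y\rangle|\big)\Big\}.$$

Let $Q_j$ consist of the four markers of cut $j$ and the samples in $Z_j\cup(-Z_j)$. Let $O_j$ be the ordering of $Q_j$ by $|\langle u_j,x-y\rangle|$.

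**Lemma 7.** *For large $\lambda$, $f\in\mathcal F(p,\gamma)$ and all its level sets have mass zero. Except with probability $o(1)$, the ranking of the samples is a function of the samples, the markers and $(O_j)_j$. This function does not depend on $y$.*

*Proof.* Let $x\in D$. If $(r,e)$ removes $x$, then (2) and $\|u_j\|\le1+\tau/2$ give $r<\|x\|+5\tau$.

Conversely, take $e$ within $\sqrt\tau$ of $x/\|x\|$. Then $\langle u_j,x-y\rangle\ge\|x\|-5\tau/2$, which is at least $\theta_j+\tau/2$ whenever $r\le\|x\|-6\tau$. So if $\|x\|\ge39\tau$, the last cut $j(x)$ that removes $x$ exists, and its radius satisfies
$$\|x\|-7\tau<r<\|x\|+5\tau.$$

On $D$, the term of $f$ containing $\varphi_j$ is less than $j+1$. The preceding estimates therefore give $f(x')>f(x)$ whenever $\|x'\|\ge\max(\|x\|+12\tau,39\tau)$. Hence, for fixed $v\in(0,1)$, the sublevel set of mass $v$ lies between two centered balls of radii $v^{1/d}\pm O(\tau)$.

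The function $f$ is continuous, quasi-convex and symmetric about $y$. Each level set lies in a finite union of hyperplanes and a sphere. Since $p<1$ and $\gamma<\gamma_d$, the first claim follows.

We next show that $x\in Z_{j(x)}\cup(-Z_{j(x)})$ when $\|x\|\ge39\tau$. By (2), one of $\pm x$ has local coordinates with $s>-4-\|w\|$. The inequality $\|x\|<r+7\tau$ gives $s<7$ and
$$\|w\|^2<(7-s)(2r+7\tau+\tau s)\le5(11+\|w\|).$$
Thus $\|w\|<11$ and $|s|<15$.

It follows that $j(x)$ is the last $j$ such that $x\in Q_j$ and $x$ comes after $z_j$ in $O_j$. Except with probability $C\lambda\tau^d+CJ\lambda^{-2}=o(1)$, no sample lies in $\mathcal B(0,39\tau)$ or on a steep part of some $\varphi_j$. The samples are then ranked first by $j(x)$ and next by $O_{j(x)}$. ∎

The main estimate is that one ordering carries little information about $y$. We write $H^2(P,P')=\sum_o(\sqrt{P_o}-\sqrt{P'_o})^2$ for the squared Hellinger distance.

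**Lemma 8.** *Let $d\ge3$ and $\|y_1\|=\delta\le\tau/2$. Given the samples and the markers, let $H_j$ be the Hellinger distance between the laws of $O_j$ for $y=0$ and for $y=y_1$. Then $\mathbb EH_j^2\le C\delta^2/\tau^2$.*

*Proof.* Let $y=ty_1$ with $0\le t\le1$. For $x\in Q_j$, choose $\sigma=\pm1$ with $\sigma x\in Z_j$, and let $(s_x(t),w_x(t))$ be the local coordinates of $\sigma(x-ty_1)$. Both have norm at most $16$. Since $r\ge32\tau$, (2) shows that $O_j$ is the ordering of the numbers
$$\ell_x(\alpha,t)=s_x(t)+\langle\alpha,w_x(t)\rangle$$
at $\alpha=\alpha_j$. For $\|\alpha\|\le2$, their differences vary with $t$ at speed at most $\omega=6\delta/\tau$.

*Step 1: reduction to a margin.* For an ordering $o$, let $\Omega_o(t)$ be the set of slopes in the unit ball that realize it strictly, and let $P_o(t)=\int_{\Omega_o(t)}\pi$. As $d-1\ge2$, almost surely no difference $w_x(t)-w_{x'}(t)$ vanishes on $[0,1]$. So $P_o$ is Lipschitz.

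Define the *margin* $m_o(t)$ as the maximum, over $\|\alpha\|\le2$, of the smallest consecutive gap in the order $o$. Suppose that $P_o(t)>0$, and let $\alpha^*$ attain this maximum. For $t'$ close to $t$, put $\beta=\omega|t'-t|/m_o(t)$.

If $\alpha\in\Omega_o(t)$, all gaps at $(1-\beta)\alpha+\beta\alpha^*$ exceed $\beta m_o(t)$ at time $t$. They therefore remain positive at time $t'$, and
$$P_o(t')\ge(1-\beta)^{d-1}\int_{\Omega_o(t)}\pi\big((1-\beta)\alpha+\beta\alpha^*\big)\,d\alpha.$$
Letting $t'\to t$ from both sides gives, for almost every such $t$,
$$|P_o'(t)|\le\frac{\omega}{m_o(t)}\int_{\Omega_o(t)}\big((d-1)\pi+3\|\nabla\pi\|\big).$$

The ratio $\|\nabla\pi\|^2/\pi$ is bounded. Two applications of the Cauchy–Schwarz inequality yield
$$H_j^2\le\frac14\int_0^1\sum_{o:\,P_o(t)>0}\frac{P_o'(t)^2}{P_o(t)}\,dt\le C\omega^2\int_0^1\!\int_{\|\alpha\|\le1}\frac{d\alpha\,dt}{m(\alpha,t)^2},$$
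where $m(\alpha,t)$ is the margin of the ordering realized by $\alpha$. It remains to prove that $\mathbb E\,m(\alpha,t)^{-2}\le C$ for fixed $\alpha$ and $t$.

*Step 2: a lower bound on the margin.* There are at least four points. Let $\Delta_1\le\Delta_2\le\Delta_3$ be the three smallest consecutive gaps at $\alpha$. Let $W_1,W_2$ be the gradients in $\alpha$ of the first two. Every gap is at most $64$ and every gradient has norm at most $32$. We obtain three bounds on $m=m(\alpha,t)$.

- Staying at $\alpha$ gives $m\ge\Delta_1$.
- Moving by $\Delta_2/64$ in the direction of $W_1$ leaves the other gaps at least $\Delta_2/2$. Hence $m\ge c\Delta_2\|W_1\|$.
- Let $W$ be the point of the segment $[W_1,W_2]$ nearest to $0$. Then $\langle W,W_i\rangle\ge\|W\|^2$ for $i=1,2$, and $\|W\|\ge\|W_1\|\operatorname{dist}(W_2,\mathbb RW_1)/64$. Moving by $\Delta_3/64$ in the direction of $W$ gives $m\ge c\Delta_3\|W\|$.

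Multiplying the three bounds gives
$$m^{-2}\le C\,(\Delta_1\Delta_2\Delta_3)^{-2/3}\,\|W_1\|^{-4/3}\operatorname{dist}(W_2,\mathbb RW_1)^{-2/3}.\tag{3}$$

*Step 3: integration.* The three gaps are edges of a path, so they form a forest. We may therefore bound $m^{-2}$ by summing the right side of (3), with gaps in absolute value, over all ordered triples of distinct pairs of $Q_j$ that form a forest.

In local coordinates, each marker has density at most $C$. Each sample, restricted to the event that it belongs to $Q_j$, has density at most $C\tau^{(d+1)/2}=C/\lambda$. This factor compensates for the $\lambda$ choices of its index. The expectation is thus at most a constant times a bounded number of Lebesgue integrals of (3) over bounded boxes.

In a forest, the edge differences can be used as independent integration variables. The integrals in $s$ are uniformly bounded because $2/3<1$. The integral in $W_2$ is uniformly bounded because $2/3<d-2$. The integral in $W_1$ is finite because $4/3<d-1$. ∎

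*Proof of Theorem 5.* Take $\delta=c_0\tau/\sqrt\lambda$, and let $y$ be $0$ or $y_1$ with equal probability. The samples and markers have the same law in both cases. Given them, the orderings $O_j$ are independent, since $O_j$ depends only on $\alpha_j$.

Squared Hellinger distance is subadditive over products, and Hellinger distance bounds total variation. The two laws of all these data therefore differ in total variation by at most
$$\Big(\sum_j\mathbb EH_j^2\Big)^{1/2}\le Cc_0.$$

Choose $c_0$ small. By Lemma 7, for large $\lambda$, the two laws of the ranked samples differ by at most $1/2$. Every $z$ satisfies $\|z\|^2+\|z-y_1\|^2\ge\delta^2/2$. So every rank-based rule has average regret at least
$$\delta^2/8=\tfrac18c_0^2\,\lambda^{-(d+5)/(d+1)}.$$
Lemma 6, with $V=J+1$, concludes the proof. ∎

### 2.5 Using quasi-convexity to choose $\mu$

The test proposed in [11] stops selecting when a sample falls inside the convex hull of better ones. We use a symmetrized version of that idea.

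Put $\eta=\lambda^{-1/(2d)}$ and $S_i(z)=\operatorname{conv}\big(H_i\cup(2z-H_i)\big)$. Let $\hat h$ be the largest $m\in\{0,\dots,\lambda-1\}$ for which some center $z$ satisfies, for every $i\le m$:

- $f(X_{(i)})<f(X_{(i+1)})$;
- $S_i(z)\subset\mathcal B(0,1-2\eta)$;
- $S_i(z)$ contains no sample of rank greater than $i$.

Let $\hat\mu$ be the largest of $0,1,2,4,8,\dots$ that does not exceed $\hat h/4$. The rule $\hat y_{\hat\mu}$ is rank-based and uses neither $p$, nor $\gamma$, nor a bound on $\|y\|$.

**Theorem 9.** *Let $d\ge2$, and let $f$ have a symmetric basin of some positive mass. Then*
$$\operatorname{Reg}(\hat y_{\hat\mu},f)=O\big(\lambda^{-(d+5)/(d+1)}\big),$$
*with a constant depending on $f$.*

*Proof.* Let $p^*$ be the supremum of the $p$ with $f\in\mathcal F(p)$. We claim that, except with probability $O(e^{-c\sqrt\lambda})$,
$$p^*\lambda/2\le\hat h\le3p^*\lambda/2.\tag{4}$$

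For large $\lambda$, the basin of mass $3p^*/4$ lies in $\mathcal B(0,1-2\eta)$. The center $z=y$ passes the test at all ranks inside this basin. Chernoff's bound gives the left inequality.

For the right inequality we may assume $p^*<2/3$. Let $t_1$ be the least level whose sublevel set has mass at least $5p^*/4$. If some level $t\le t_1$ has positive mass, then a tie stops the test before rank $3p^*\lambda/2$, except with exponentially small probability.

Otherwise $\{f\le t_1\}$ has mass exactly $5p^*/4$. Except with probability $O(e^{-c\sqrt\lambda})$, it contains fewer than $3p^*\lambda/2$ samples, and the samples are $\eta$-dense in $D$. It suffices to show that, for large $\lambda$, no $\eta$-dense sample passes the test at all ranks with value at most $t_1$.

Suppose that such samples exist for arbitrarily large $\lambda$. Pass to a subsequence along which their centers converge to some $z$. Fix $t\in(\min f,t_1)$ and let $U=\{f<t\}$. The set $U$ does not meet $\partial D$. Otherwise it would eventually contain a sample of norm at least $1-\eta$, contrary to the test.

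The symmetrized hulls of the samples in $U$ converge in Hausdorff distance to
$$C_t=\overline{\operatorname{conv}}\big(U\cup(2z-U)\big)\subset D.$$
If an interior point of $C_t$ had $f>t$, then a neighborhood of it on which $f>t$ would eventually lie in these hulls and contain a sample. The test forbids this. Hence
$$\{f<t\}\subset C_t\subset\{f\le t\}.$$

Intersecting over $t\downarrow t_0$ shows that each sublevel set of level $t_0<t_1$ is convex, symmetric about $z$ and interior to $D$. Then $f\in\mathcal F(9p^*/8)$, a contradiction. This proves (4).

On the event (4), $\hat\mu$ is one of at most three powers of two in $[p^*\lambda/16,\,3p^*\lambda/8]$. For each such $\mu$, the mass $p=2\mu/\lambda$ lies in $[p^*/8,\,3p^*/4]$. There is a finite family of pairs $v<v'$ such that, for every $p$ in this range, $[p/4,p/3]$ contains one of them. Since $K_v\subset\operatorname{int}K_{v'}$, a single $\gamma>0$ works for all these $p$. Summing the bounds of Theorem 1 over the three values of $\mu$ finishes the proof. ∎

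### 2.6 When the dimension is large

The factor $n^{-4/(d+1)}$ gained in Theorem 1 tends to $1$ when $\log n=o(d)$. We now show that in this regime no rule improves on averaging in the worst case, even by a constant factor. Let $\rho(f)^2$ be the mean of $\|x\|^2$ over $K_p$.

**Theorem 10.** *Fix $\epsilon\in(0,1)$ and let $p=(1-\epsilon)^d$. Let $d\to\infty$, with $n=p\lambda\to\infty$ and $\log n=o(d)$. Then*
$$\inf_{\hat y}\ \sup_{f\in\mathcal F(p)}\frac{\operatorname{Reg}(\hat y,f)}{\rho(f)^2}=\frac{1+o(1)}n,$$
*where the infimum is over all rules. The average $\bar X_{(\mu)}$ with $\mu=\lfloor n-n^{2/3}\rfloor$ attains this value asymptotically.*

For the lower bound, a random norm will imitate the Euclidean norm with independent multiplicative noise. Random polytopes with many facets were used by Nazarov [13], and Eldan [5] used random convex bodies to prove a sampling lower bound. Our Poisson model is a symmetric version of the one in [8].

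We use the van Trees inequality [7] in the following form. Consider a regular model with Fisher information $I(y)$, and a $C^1$ prior density $q$ on a box, vanishing on its boundary. Then every estimator satisfies
$$\mathbb E\|\hat y-y\|^2\ge\frac{d^2}{\mathbb E\operatorname{tr}I(y)+\int\|\nabla q\|^2/q}.\tag{5}$$

*Proof of the upper bound.* The basin contains fewer than $\mu$ samples with probability at most $e^{-n^{1/3}/2}$. On the complementary event, Lemma 2 cancels the cross terms in the expectation of $\|\bar X_{(\mu)}-y\|^2$. We bound the remaining sum by the sum over all samples in the basin, and obtain
$$\operatorname{Reg}(\bar X_{(\mu)},f)\le n\rho(f)^2/\mu^2+4e^{-n^{1/3}/2}.$$
A ball minimizes the second moment at given volume, so $\rho(f)^2\ge\frac d{d+2}(1-\epsilon)^2$. The upper bound follows.

*Proof of the lower bound.* Choose $k=o(d)$ with $k/\log n\to\infty$ and $k^2/(d\log d)\to\infty$. Put $M=d/k$ and $R=d^{2/k}$, and define $s$ by
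$$s^d\,\Gamma(1+M)=(1+1/d)\,p.$$
Then $M\to\infty$, $R\to1$ and $s\to1-\epsilon$. The numbers $n$, $d$ and $R^d$ are all $e^{o(k)}$.

*Step 1: a random norm.* Let $\Pi$ be a Poisson process on $\mathbb R^d\setminus\{0\}$ with intensity $\nu(dg)\propto\|g\|^{-k-d}dg$. Normalize it so that $\nu\{g:|\langle g,x\rangle|>1\}=\|x\|^k$. Define
$$N(x)=\max\Big\{\|x\|/R,\ \sup_{g\in\Pi}|\langle g,x\rangle|\Big\},\qquad f(x)=\min\{1,N(x-y)/s\}.$$
Almost surely $N$ is a norm, and its unit ball $K$ lies in $\mathcal B(0,R)$.

Draw $y$ independently, with independent coordinates. Each has density proportional to $\cos^2(\pi\sqrt d\,t/\epsilon)$ on $|t|\le\epsilon/(2\sqrt d)$. Then $\|y\|\le\epsilon/2$ and $\int\|\nabla q\|^2/q=4\pi^2d^2/\epsilon^2$. For large $d$, the ball $\mathcal B(y,sR)$ is interior to $D$.

The value $N(x)$ depends only on the points of $\Pi$ in $C_x=\{g:|\langle g,x\rangle|>\|x\|/R\}$. Let $x,x'$ be unit vectors with $|\langle x,x'\rangle|\le1/2$. Any $g\in C_x\cap C_{x'}$ satisfies $|\langle g,x\pm x'\rangle|>2/R$ for one choice of sign. Since $\|x\pm x'\|\le\sqrt3$,
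$$\nu(C_x\cap C_{x'})\le2d^2(\sqrt3/2)^k.$$
Two independent uniform directions have $|\langle x,x'\rangle|>1/2$ with probability at most $2e^{-d/8}$. For such a random pair and large $d$, it follows that
$$\mathbb E\min\{1,\nu(C_x\cap C_{x'})\}\le e^{-k/10}.\tag{6}$$

*Step 2: the basin is large enough.* Write $|K|$ for the mass of $K$. For $\|x\|\le R$ we have $\mathbb P(x\in K)=e^{-\|x\|^k}$. Hence
$$\mathbb E|K|=M\int_0^{d^2}t^{M-1}e^{-t}\,dt\ge(1-e^{-d})\,\Gamma(1+M).$$
The events $x\in K$ and $x'\in K$ have covariance at most $\min\{1,\nu(C_x\cap C_{x'})\}$. So (6) gives $\operatorname{Var}|K|\le R^{2d}e^{-k/10}$. By Chebyshev's inequality,
$$\mathbb P(s^d|K|\le p)\le4d^2R^{2d}e^{-k/10}=o(1/n).$$
Outside this event, $f\in\mathcal F(p)$ and $\rho(f)\le sR$.

*Step 3: the values look independent.* Give each sample an independent copy $\Pi_i$ of the process. For the samples in $\mathcal B(y,sR)$, put $C_i=C_{X_i-y}$. Construct $\Pi$ by using $\Pi_i$ on $C_i\setminus\bigcup_{j<i}C_j$, and a further independent copy elsewhere.

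Then $\Pi$ agrees with $\Pi_i$ on every $C_i$, unless some $\Pi_i$ has a point in $C_i\cap C_j$ with $j\ne i$. The directions of these samples from $y$ are independent and uniform. By (6), the exception has probability at most
$$(\lambda s^dR^d)^2e^{-k/10}\le(2nR^d)^2e^{-k/10}=o(1/n).$$

Outside it, all samples, including those outside $\mathcal B(y,sR)$, satisfy
$$f(X_i)=\min\big\{1,\ \|X_i-y\|\max(1/R,\xi_i)/s\big\}.$$
Here the $\xi_i^{-k}$ are independent standard exponential variables, independent of the samples and of $y$. All $\xi_i$ exceed $1/R$, except with probability $\lambda e^{-d^2}=o(1/n)$. Up to total variation $o(1/n)$, the observations are therefore
$$X_i\quad\text{and}\quad V_i=\min\{1,\|X_i-y\|\,\xi_i/s\}.\tag{7}$$

*Step 4: the information in (7).* Given $X_i=x$, the variable $V_i^{-k}$ is the maximum of $1$ and an exponential variable of rate $t=(\|x-y\|/s)^k$. This model is regular, and its Fisher information for $\log t$ is
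$$e^{-t}(1+t^2)+\frac{t^2e^{-2t}}{1-e^{-t}}\le e^{-t}(1+t+t^2).$$
Also $\|\nabla_y\log t\|=k/\|x-y\|$. Put $M'=(d-2)/k$, extend the integral over $x$ to $\mathbb R^d$, and use polar coordinates:
$$
\begin{aligned}
\operatorname{tr}I(y)&\le\lambda s^{d-2}k^2M\int_0^\infty t^{M'-1}e^{-t}(1+t+t^2)\,dt\\
&=\lambda s^{d-2}k^2M\,\Gamma(M')(1+M')^2\\
&\le(1+1/d)\,n\,(d+k)^2/s^2.
\end{aligned}
$$
The last line uses $M\Gamma(M')\le\Gamma(1+M)$, which holds once $M'\ge2$.

By (5), every rule has average regret at least $(1-o(1))s^2/n$ in model (7). Squared errors are at most $4$, so the exceptional events of Steps 2 and 3 cost only $o(1/n)$. For each rule there is thus an $f\in\mathcal F(p)$ with $\rho(f)\le sR$ and regret at least $(1-o(1))s^2/n$. Since $R\to1$, the lower bound follows. ∎

## 3 Conclusion

For one uniform batch and a symmetric basin, the optimality of averaging depends on the regime. In fixed dimension $d\ge3$, the minimax regret over $\mathcal F(p,\gamma)$, for $0<\gamma<\gamma_d$, has order $\lambda^{-(d+5)/(d+1)}$. It is attained by fitting a center to the nested convex hulls of the best samples. A hull test retains this rate on each fixed objective, with no information on the optimum or on the other basins. In high dimension, under the assumptions of Theorem 10, plain averaging with selection rate asymptotic to $(1-\epsilon)^d$ is minimax to first order. No surrogate model can then improve its worst-case normalized regret.

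**Further work.** Theorem 5 does not cover $d=2$. Both lower bounds are worst-case statements for independent uniform sampling, so other designs or smaller classes may allow faster rates. The constants of Theorem 1 are not tracked in $d$, which leaves the transition between the two regimes open. We give no efficient algorithm for the test of Section 2.5, and we have not evaluated the new rule experimentally. Basins that are only approximately symmetric also remain to be studied.
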